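# EXTREMAL STAIRCASE DUAL-FEASIBLE FUNCTIONS AND EXACT BOUNDS FOR THE CUTTING STOCK PROBLEM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Rietz, Alves and Valério de Carvalho constructed a family of maximal staircase dual-feasible functions with two integer parameters. We extend it to all staircases with equal jumps whose jump points form a periodic subadditive sequence. With the proper normalization, each of these functions is extremal if the capacity contains at least four periods, and the number four is best possible. For the original formula with its four parameters made independent, we determine exactly when the function is maximal and when it is extremal. In particular, the original functions are extremal if and only if $\alpha\ge4$ or $\beta=2$. The enlarged family attains the column generation bound of every cutting stock instance with integer data. For consecutive integer sizes with equal demands, we give this bound and optimal parameters in closed form.

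**Keywords:** Integer programming, dual-feasible functions, extremality, cutting stock.

## 1. INTRODUCTION

A function $f:[0,1]\to[0,1]$ is a *dual-feasible function (DFF)* if $\sum_i x_i\le1$ implies $\sum_i f(x_i)\le1$ for every finite list of numbers in $[0,1]$. It is *maximal* (an MDFF) if no other DFF dominates it pointwise. An MDFF is *extremal* if it is not the mean of two different MDFFs. We use the standard characterization [Alves *et al.*, 2016, Theorem 2.1], with superadditivity written in terms of triples.

**Theorem 1:** A function $f:[0,1]\to\mathbb R_+$ is an MDFF if and only if $f(0)=0$, $f(x)+f(1-x)=1$ for all $x$, and
$$f(x_1)+f(x_2)+f(x_3)\le1\quad\text{whenever } x_1+x_2+x_3=1. \tag{1}$$
In particular, every MDFF is superadditive and nondecreasing.

A cutting stock instance has a roll length $L$, sizes $\ell_1,\dots,\ell_m\in(0,L]$ and positive demands $b_1,\dots,b_m$. A *pattern* is a multiset of sizes with sum at most $L$. The column generation bound $z_{LP}$ of [Gilmore and Gomory, 1961] is the least total weight of a nonnegative combination of patterns covering the demands. By weak duality, every DFF satisfies
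$$z(f):=\sum_i b_i f(\ell_i/L)\le z_{LP}.$$
If $f$ is the mean of two other MDFFs, one of them gives at least as good a bound on any given instance. This is why extremality matters.

The main result of [Rietz *et al.*, 2011] concerns the function with $f(x)+f(1-x)=1$ and
$$f(x)=\frac{\beta\lfloor\delta x/\gamma\rfloor+\max\{0,\ (\lfloor\delta x\rfloor\bmod\gamma)+\beta-\gamma\}}{\alpha\beta}\qquad(0\le x<1/2). \tag{2}$$
It states that $f$ is an MDFF if $\alpha\ge1$ and $\beta\ge2$ are integers and
$$\gamma=\beta+\lceil\alpha(\beta-1)/2\rceil,\qquad \delta=(\alpha+2)(\gamma+1-\beta)-1. \tag{3}$$

The closest other results are the following.

- [Rietz *et al.*, 2012] and [Alves *et al.*, 2016] examine the extremality of classical parametric families one at a time.
- [Köppe and Wang, 2017] convert Gomory–Johnson functions into MDFFs. They prove that the result is extremal on $[0,1]$ for continuous two-slope functions with right-hand side greater than 3, and they give a computer test for individual piecewise linear functions. A related conversion for finite groups appears in [Aráoz *et al.*, 2003]. Both conversions start from a periodic function satisfying a symmetry condition.
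- For sizes uniformly distributed on a real interval, [Lueker, 1983] obtained bounds from DFFs, and [Rhee and Talagrand, 1988] determined which intervals can be packed with asymptotically negligible waste. [Coffman *et al.*, 2002] treat the integer intervals that start at 1. For other integer intervals, the question can be decided instance by instance with a pseudopolynomial linear program [Csirik *et al.*, 2006].

In Section 2 we prove an extremality theorem for staircases with arbitrarily many real parameters, with no symmetry assumption on the periodic part (Assertion 1). We then classify the functions (2) without the restriction (3) (Assertion 2). In Section 3 we show that the enlarged family attains $z_{LP}$ for integer data (Assertion 3). Finally, we compute $z_{LP}$ and an optimal function for all integer intervals with equal demands (Assertion 4 and the remark after it). We know of no earlier closed formula for these instances.

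## 2. NEW EXTREMAL DUAL-FEASIBLE FUNCTIONS

**Example:** Take $L=11$ and the sizes $3,4,5$ with unit demands. The dual solution $(2/8,3/8,4/8)$ is optimal, as shown by the patterns $(3,3,5)$, $(3,4,4)$, $(5,5)$ with weights $1/4$, $1/2$, $3/8$. It is produced by (2) with $(\alpha,\beta,\gamma,\delta)=(2,4,5,11)$, a choice excluded by (3). As a function of $\delta x$, the numerator of (2) jumps by one at $2,3,4,5,7,8,9,10,\dots$. This sequence is subadditive and has periodic differences, and we keep only these two properties.

Let $\beta\ge1$ be an integer and $\gamma>0$ a real number. A *threshold sequence* of type $(\beta,\gamma)$ is a real sequence $0=t_0<t_1<\cdots$ with
$$t_{j+\beta}=t_j+\gamma,\qquad t_{i+j}\le t_i+t_j\qquad(i,j\ge0).$$
The function $F(y):=\max\{j:t_j\le y\}$ is nondecreasing and superadditive on $\mathbb R_+$, and $F(y+\gamma)=F(y)+\beta$. For a real $\delta>0$ and an integer $N\ge1$, define
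$$f(x):=\begin{cases}F(\delta x)/N,& x<1/2,\\ 1/2,& x=1/2,\\ 1-f(1-x),& x>1/2.\end{cases} \tag{4}$$
Completing a superadditive function by reflection is a known device [Clautiaux *et al.*, 2010], and the sufficient condition in part (a) below is an instance of it. Thresholds are used to encode knapsack facets in [Chopra *et al.*, 2015].

For fixed $\beta$, the vectors $(t_1,\dots,t_\beta)$ form a convex cone of full dimension. To see this, take $0<\varepsilon<1$, and put $t_j=j$ if $\beta\mid j$ and $t_j=j+\varepsilon$ otherwise. This sequence satisfies strictly all the inequalities that periodicity does not turn into identities.

***Assertion 1:*** For every threshold sequence, the function (4) has the following properties.

(a) If $\delta<t_{N+1}$, then $f$ is an MDFF. For $\delta>2\gamma$ this condition is also necessary.

(b) For $\delta\ge4\gamma$, the function $f$ is an extremal MDFF if and only if $t_N\le\delta<t_{N+1}$.

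Moreover, for each $\beta\ge2$, statement (b) becomes false if 4 is replaced by a smaller constant.

We first adapt the usual perturbation test to (4). Let $n$ be the largest index with $t_n<\delta/2$. Consider the following equations in $u_1,\dots,u_n$, with $u_0:=0$:
$$u_i+u_j=u_{i+j}\qquad\text{if } i,j\ge1 \text{ and } t_i+t_j<\min\{t_{i+j+1},\delta/2\}, \tag{5}$$
$$u_{j_1}+\dots+u_{j_k}=1\qquad\text{if } 1\le j_r\le n,\quad \sum_r j_r=N,\quad \sum_r t_{j_r}\le\delta. \tag{6}$$
In (5), subadditivity ensures $i+j\le n$. The vector $u^0_j:=j/N$ is always a solution.

**Lemma 1:** Suppose that the function (4) is an MDFF.

(i) It is extremal if and only if $u^0$ is the only solution of (5)–(6).

(ii) If $n\ge1$ and $\delta<t_N$, it is not extremal.

(iii) If $n\ge\beta$, $\delta\ge t_N$, and every solution satisfies $u_j=ju_1$ for $j\le\beta$, it is extremal.

*Proof:* (i) Let $f_u$ denote (4) with $F(\delta x)/N$ replaced by $u_{F(\delta x)}$. Suppose that $f=(g+h)/2$ with MDFFs $g$ and $h$. Both are nondecreasing, so both are constant on each step of $f$. Hence $g=f_u$ and $h=f_v$ for some $u$ and $v$. By superadditivity and dual feasibility, $u$ and $v$ satisfy (5)–(6) with "$\le$". Their mean $u^0$ gives equality, so both are solutions. Uniqueness therefore implies extremality.

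Conversely, let $u\ne u^0$ be a solution. We show that every triple that is tight in (1) for $f$ is tight for $f_u$. Scale the triple to $y_1\le y_2\le y_3$ with sum $\delta$, and put $i=F(y_1)$, $j=F(y_2)$. Indices equal to zero are omitted when (6) is applied.

- If $y_3<\delta/2$, use (6) with $(i,j,F(y_3))$.
- If $y_3>\delta/2$, tightness means $F(y_1+y_2)=i+j$. Then $i=0$ or (5) applies.
- If $y_2<y_3=\delta/2$, then $i+j=N/2$. Use (6) with $(i,i,j,j)$.
- The triple $(0,\delta/2,\delta/2)$ is always tight.

For functions of the form $f_u$, condition (1) consists of finitely many linear inequalities in $u$. Also $0<u_j^0\le1/2$ for $1\le j\le n$. Thus, for small $\varepsilon>0$, the vectors $u^0\pm\varepsilon(u-u^0)$ give two different MDFFs with mean $f$.

(ii) By subadditivity, (6) is empty. So $u=0$ is a second solution.

(iii) Equation (5) with $j=\beta$ gives $u_{i+\beta}=u_i+u_\beta$ whenever $i+\beta\le n$. Hence $u_j=ju_1$ for all $j\le n$. Write $N=k\beta+s$ with $0\le s<\beta$. Then $kt_\beta+t_s=t_N\le\delta$, and (6) gives $Nu_1=1$. ∎

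*Proof of Assertion 1:* (a) The condition says that $F(\delta)\le N$. Let $y_1\le y_2\le y_3$ have sum $\delta$. Apart from the trivial triple $(0,\delta/2,\delta/2)$, inequality (1) follows from

- $F(y_1)+F(y_2)+F(y_3)\le F(\delta)\le N$, if $y_3<\delta/2$;
- $F(y_1)+F(y_2)\le F(\delta/2)\le N/2$, if $y_3=\delta/2$;
- $F(y_1)+F(y_2)\le F(\delta-y_3)$, if $y_3>\delta/2$.

For necessity, write $\delta=k\gamma+r$ with $0\le r<\gamma$. These $k+1$ pieces are smaller than $\delta/2$, so dual feasibility gives $F(\delta)=k\beta+F(r)\le N$.

(b) Necessity follows from (a) and Lemma 1(ii). Sufficiency uses the idea behind the two-slope theorem of [Gomory and Johnson, 1972]: we compare each jump with the last jump of a period. We have $n\ge\beta$, and for $1\le i\le\beta$,
$$t_i+t_{\beta-1}<t_i+\gamma=t_{i+\beta}\le2\gamma\le\delta/2.$$
Thus (5) gives
$$u_i+u_{\beta-1}=u_{i+\beta-1}=u_{i-1}+u_\beta,$$
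where an equation involving $u_0$ holds trivially. So $u_i-u_{i-1}$ does not depend on $i\in\{1,\dots,\beta\}$, and Lemma 1(iii) applies.

The sharpness of the constant 4 is shown after Assertion 2. ∎

For integers $\gamma\ge\beta\ge1$, formula (2) is the case
$$\rho:=\gamma-\beta,\qquad t_j=j+\rho\lceil j/\beta\rceil,\qquad N=\alpha\beta \tag{7}$$
of (4). Here $t_N=\alpha\gamma$ and $t_{N+1}=\alpha\gamma+\rho+1$. If $\delta\le2\rho+2$, then $f$ vanishes on $[0,1/2)$ and is an extremal MDFF, so we exclude this case.

***Assertion 2:*** Let $\alpha\ge1$ and $\gamma>\beta\ge2$ be integers, let $\delta>2\rho+2$ be real, and let $f$ be given by (2).

(a) For $\alpha\ge2$, $f$ is an MDFF if and only if $\delta<\alpha\gamma+\rho+1$. In that range it is extremal if and only if $\delta\ge\alpha\gamma$ and at least one of the following holds:
$$\delta\ge\alpha\gamma+\rho;\qquad \delta>2\gamma+2\rho+2;\qquad \beta=2\ \text{ and }\ \delta>2\gamma+2\rho. \tag{8}$$

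(b) For $\alpha=1$, $f$ is an MDFF if and only if $\delta\le2\rho+2\lfloor\beta/2\rfloor+2$ and $\delta<\beta+3\rho+1$. In that range it is extremal if and only if either $\beta=2$, or $\delta\ge\beta+3\rho$ and $\beta$ is even or equal to 3.

*Proof:* We use two observations.

- (O1) No equation (5) has $i+j<\beta$, because then $t_i+t_j=i+j+2\rho\ge t_{i+j+1}$.
- (O2) Suppose that $u_i+u_{k-i}$ is constant for $0\le i\le k$, and that $u_i+u_{k+1-i}$ is constant for $1\le i\le k$. Subtracting the two shows that $u_j=ju_1$ for $j\le k$.

(a) Since $t_{N+1}>2\gamma$, the maximality criterion is Assertion 1(a). By Lemma 1(ii) we may assume $\delta\ge\alpha\gamma$. Each condition in (8) implies $n\ge\beta$. We check in each case the remaining hypothesis of Lemma 1(iii).

1. Let $\delta\ge\alpha\gamma+\rho$. Then (6) contains $\alpha u_\beta=1$, and it applies to any $\alpha+1$ indices in $[1,\beta]$ with sum $N$. The lists $(i,\beta-i,\beta,\dots,\beta)$ and $(i,\beta+1-i,\beta-1,\beta,\dots,\beta)$ give (O2) with $k=\beta$.
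2. Let $\delta>2\gamma+2\rho+2$. If $i,j\in[1,\beta]$ and $i+j\in\{\beta,\beta+1\}$, then $t_i+t_j=i+j+2\rho=t_{i+j+1}-1$, and this number is below $\delta/2$. So (5) gives (O2) with $k=\beta$.
3. Let $\beta=2$ and $\delta>2\gamma+2\rho$. Then (5) contains $2u_1=u_2$.

Now suppose that all the conditions (8) fail. Then $\beta-1\le n\le\beta$. A list of $k$ indices in (6) satisfies $N+k\rho\le\delta<N+(\alpha+1)\rho$. Hence $k\le\alpha$, and all its indices equal $\beta$. By (O1), every equation (5) has $i+j=\beta$. If $\beta\ge3$, we can increase $u_1$ and decrease $u_{\beta-1}$ by the same amount. If $\beta=2$, then $2t_1=\gamma+\rho\ge\delta/2$, so (5) is empty and $u_1$ is free. In both cases $f$ is not extremal.

(b) If the first inequality fails, two pieces of size $t_{\lfloor\beta/2\rfloor+1}<\delta/2$ violate dual feasibility. Assume that it holds, so that $n\le\lfloor\beta/2\rfloor$.

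A triple with $y_3>\delta/2$ satisfies (1) by superadditivity. Any other violating triple gives indices in $[1,n]$ with sum at least $\beta+1$ whose thresholds sum to at most $\delta$. (If $y_3=\delta/2$, take the two smaller pieces twice.) At least three indices are needed, so $\delta\ge\beta+1+3\rho$. Conversely, this inequality together with the first one forces $\rho=1$, $\beta$ even and $\delta=\beta+4$. The indices $(\beta/2,\beta/2,1)$ then violate dual feasibility. This proves the maximality criterion.

For a maximal $f$, the system (5) is empty by (O1), and a list in (6) has two or three indices. A list of two occurs exactly when $n=\beta/2$, and it gives $2u_n=1$. If $\delta<\beta+3\rho$, there are no lists of three, so the solution is unique exactly when $\beta=2$.

If $\delta\ge\beta+3\rho$, then $n=\lfloor\beta/2\rfloor$, and all triples in $[1,n]$ with sum $\beta$ occur. For $\beta\in\{2,3\}$ the single unknown is determined. For even $\beta\ge4$, the equation $2u_n=1$ and the triples $(i,n-i,n)$ and $(i,n+1-i,n-1)$ give (O2) with $k=n$, and hence uniqueness. For odd $\beta\ge5$, a second solution is $u_1=\dots=u_n=1/3$. ∎

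To finish the proof of Assertion 1, fix $\beta\ge2$ and take $\alpha=3$, $\gamma\ge2\beta$ and $\delta=4\gamma-2\beta=2\gamma+2\rho$. Then $t_N\le\delta<t_{N+1}$, but all the conditions (8) fail. The ratio $\delta/\gamma$ tends to 4 as $\gamma\to\infty$.

**Corollary:** Under (3), the function (2) is an MDFF, and it is extremal if and only if $\alpha\ge4$ or $\beta=2$.

*Proof:* Here $\delta\ge3\rho+2$, so Assertion 2 applies. For $\alpha=1$ we have $\rho=\lfloor\beta/2\rfloor$ and $\delta=3\rho+2$, and part (b) gives the claim.

For $\alpha\ge2$ we have $\delta=\alpha\gamma+r$ with $r=2\rho+1-\alpha(\beta-1)\in\{1,2\}$. If $r=2$, then $\alpha(\beta-1)\ge3$ and $\rho\ge2$. So $r\le\rho$ in all cases, and $f$ is maximal. For $\alpha\ge4$, use Assertion 1(b). Let $\alpha\in\{2,3\}$. If $\beta=2$, then $r=\rho$, and $f$ is extremal. If $\beta\ge3$, then $r<\rho$ and $\delta\le2\gamma+2\rho+2$, where for $\alpha=3$ we use $\rho\ge\beta$. So (8) fails. ∎

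## 3. COMPARISON WITH THE COLUMN GENERATION BOUND

No DFF gives more than $z_{LP}$, so we compare the new functions with this bound directly. The idea of building a staircase from an optimal dual solution comes from [Rietz *et al.*, 2011]. The next result shows that it can be carried out within the family (4) whenever the data are integers. The exchange argument in its proof is the classical one for the periodicity of knapsack functions [Gilmore and Gomory, 1966].

***Assertion 3:*** Let $L$ and all sizes be integers, and let $\ell$ be the largest size. Some MDFF of the form (4) with $\delta=L$ satisfies $z(f)=z_{LP}$. If $L\ge\ell\max\{4,\ell\}$, it can be chosen extremal, with $\gamma$ equal to one of the sizes.

*Proof:* Write a rational optimal dual solution as $(v_i/N)$, with integers $v_i\ge0$ and $N\ge1$. Choose positive integers $\beta,\gamma$ with $\beta/\gamma\ge\max_i v_i/\ell_i$. For $k\in\mathbb Z$ and $\mathbf c\in\mathbb Z_+^m$, call $k\gamma+\sum c_i\ell_i$ the *size* of $(k,\mathbf c)$, and $k\beta+\sum c_iv_i$ its *value*.

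Let $s_j$ be the least size of a pair with value at least $j$. The size is an integer and is at least $\gamma/\beta$ times the value, so $s_j$ exists and $s_j\ge j\gamma/\beta$. The sequence $(s_j)$ is nondecreasing and subadditive, with $s_0=0$, $s_{j+\beta}=s_j+\gamma$ and $s_{v_i}\le\ell_i$. Some pattern is tight for the optimal dual solution, so $s_N\le L$.

Suppose that $s_{N+1}>L$. For small $\varepsilon>0$, the numbers
$$t_j:=(1-\varepsilon)s_j+\varepsilon j\gamma/\beta\le s_j$$
form a threshold sequence with $t_N\le L<t_{N+1}$. By Assertion 1, $f$ is an MDFF, and it is extremal if $L\ge4\gamma$. Since $F(y)+F(L-y)\le N$, we have $f(x)\ge F(Lx)/N$ on all of $[0,1]$. Thus $f(\ell_i/L)\ge v_i/N$, and $z(f)=z_{LP}$.

It remains to choose $\beta$ and $\gamma$ so that every pair of size at most $L$ has value at most $N$.

In general, take $\gamma=L+1$ and $\beta=(2L+1)\max_i v_i$. Such a pair has $k\le0$. If $k=0$, it is a pattern. If $k<0$, then $\sum c_i\le|k|(2L+1)$, so its value is at most 0.

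If $L\ge\ell\max\{4,\ell\}$, take $(\beta,\gamma)=(v_h,\ell_h)$ with $v_h/\ell_h$ largest. Any $\gamma$ integers contain a nonempty sublist whose sum is divisible by $\gamma$. Removing such a sublist from $\mathbf c$ and raising $k$ accordingly preserves the size and does not lower the value. So we may assume $\sum c_i<\gamma$, which gives $\sum c_i\ell_i<\ell^2\le L$. Replacing $k$ by $\max\{k,0\}$ now yields a pattern of no smaller value. Hence the value is at most $N$. ∎

This construction requires a dual solution. For consecutive sizes with equal demands, which we scale to 1, formula (2) suffices and the parameters can be written down.

***Assertion 4:*** Let $a,A,L$ be integers with $1\le a\le A<L/2$. Consider the $m=A-a+1$ sizes $a,a+1,\dots,A$ with unit demands. Put
$$p=\left\lfloor\frac{2L}{a+A}\right\rfloor,\qquad \gamma=\max\left\{a,\ \left\lfloor\frac{2L}{p+1}\right\rfloor-a+1\right\},\qquad \beta=(p+1)\gamma-L.$$
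Then $\beta\ge1$ and $z_{LP}=\max\{z_0,z_1\}$, where
$$z_0=\frac{m(a+A)}{2L},\qquad z_1=\frac mp-\frac{(\gamma-a)(\gamma-a+1)}{2p\beta}.$$
The bound is attained by an extremal MDFF of the form (2). Its parameters are $(p,\beta,\gamma,L)$ if $z_1\ge z_0$, and $(L,1,1,L)$ otherwise.

At the item sizes, the first of these functions agrees with the function of [Burdet and Johnson, 1977] for $C=L/\gamma$, and bounds of this kind go back to [Lueker, 1983]. The work lies in constructing a matching primal solution for all $a$, $A$ and $L$.

A *weight* is a finitely supported function $w:\mathbb Z_+\to\mathbb R_+$, with mass $|w|=\sum_y w(y)$. We call it *$(q,S)$-mixable* if it is a nonnegative combination of the count vectors of $q$-tuples of nonnegative integers with sum $S$. The coefficients then add up to $|w|/q$. We use two results of [Pebody, 2018, Theorem 4 and Lemma 9].

**Theorem 2:** (i) Three nonincreasing probability distributions on $\{0,\dots,H\}$ whose means add up to $H$ can be coupled so that their sum is always $H$.

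(ii) The uniform distributions on $\{0,\dots,e\}$ and $\{0,\dots,e'\}$ can be coupled so that their sum is uniform on $\{0,\dots,e+e'\}$.

The following lemma is a discrete counterpart of results on monotone densities in [Rhee and Talagrand, 1988] and [Wang and Wang, 2011]. We include a proof for completeness.

**Lemma 2:** Let $q\ge2$ and $S\ge0$ be integers. A nonincreasing weight $w$ that vanishes above $S$ and satisfies $\sum_y w(y)(y-S/q)=0$ is $(q,S)$-mixable.

*Proof:* First let $e_1,\dots,e_q\in\{0,\dots,H\}$ have sum $2H$. Then there are random variables $X_i$, uniform on $\{0,\dots,e_i\}$, with $\sum X_i=H$. For $q\le3$ this is Theorem 2(i), with $e_3=0$ if $q=2$. For $q\ge4$, the two smallest $e_i$ have sum at most $H$, so we merge them by Theorem 2(ii) and use induction.

The mixable weights $v$ for which $w-v$ is nonnegative and nonincreasing form a compact set containing 0. Choose one of largest mass. Then $w':=w-v$ satisfies the hypotheses of the lemma. Suppose that $w'\ne0$.

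Call $y$ a *drop* if $w'(y)>w'(y+1)$. The weight $w'$ is a positive combination of the indicators of $\{0,\dots,y\}$ over its drops $y$. Its mean is $S/q$, so there are drops $y^-\le2S/q\le y^+\le S$. Change the $q$-tuple $(y^-,\dots,y^-)$ into $(y^+,\dots,y^+)$ one entry at a time. Each change raises the sum by at most $S$. So we meet a tuple of drops $(y_1,\dots,y_q)$ with sum $S+H$, where $0\le H\le S$.

We claim that $\sum_i\min\{y_i,H\}\ge2H$. This is clear if two entries are at least $H$. If exactly one is, the others have sum at least $H$, because that entry is at most $S$. If none is, the sum equals $S+H\ge2H$.

Hence there are integers $0\le e_i\le\min\{y_i,H\}$ with sum $2H$. With $X_i$ as above, the variables $y_i-X_i$ have sum $S$. So the sum $v'$ of the uniform distributions on the sets $\{y_i-e_i,\dots,y_i\}$ is mixable. Each of these sets ends at a drop, so $w'-\varepsilon v'$ is nonincreasing and nonnegative for small $\varepsilon>0$. This contradicts the choice of $v$. ∎

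The *segment* of mass $M>0$ is the weight $y\mapsto\min\{1,\max\{0,M-y\}\}$. After normalization, its distribution function is $\min\{1,(y+1)/M\}$. Segments therefore increase with $M$, both pointwise and, after normalization, stochastically.

For $c\ge0$, let $w_c$ be the unique segment of mass at least 1 and mean $c$. It equals 1 up to $\lfloor2c\rfloor$, is less than 1 at the next integer, and vanishes above $\lceil2c\rceil$. For $q\ge2$ we have $\lceil2S/q\rceil\le S$, so Lemma 2 shows that
$$w_{S/q}\ \text{ is } (q,S)\text{-mixable}. \tag{9}$$

*Proof of Assertion 4:* Put $D=A-a$, $U=L-(p+1)a$ and $V=pA-L$. The definition of $p$ gives
$$p\ge2,\qquad \frac U{p+1}<\frac D2,\qquad \frac Vp\le\frac D2. \tag{10}$$

For $g:\{0,\dots,D\}\to[0,1]$, define $g^*(y):=1-g(D-y)$ on $\{0,\dots,D\}$. We regard both as weights, extended by zero. They split the demand into an amount $g(y)$ of the size $a+y$ and an amount $g^*(y)$ of the size $A-y$. If $g$ is $(p+1,U)$-mixable, the first part can be cut without waste, with $p+1$ items per roll. If $g^*$ is $(p,V)$-mixable, the second part can be cut without waste, with $p$ items per roll.

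Let $g_1=w_{U/(p+1)}$ if $U\ge0$, and $g_1=0$ otherwise. In the first case $\gamma-a=\lfloor2U/(p+1)\rfloor+1\le D$, and in the second $\gamma=a$. In both cases $\beta=(p+1)(\gamma-a)-U\ge1$.

The part $g_1$ uses only sizes at most $\gamma$, and its mean size is $L/(p+1)$ unless it is zero. The part $g_1^*$ uses only sizes at least $\gamma$. It is a segment of positive mass, and we denote its mean by $\mu$.

The function
$$\varphi(x):=\frac1p-\frac{\max\{0,\gamma-x\}}{p\beta}$$
is affine for $x\le\gamma$, equals $1/(p+1)$ at $L/(p+1)$, and equals $1/p$ for $x\ge\gamma$. Therefore
$$z_1=\sum_{x=a}^A\varphi(x)=\frac{|g_1|}{p+1}+\frac{|g_1^*|}{p},\qquad z_0=\frac{|g_1|}{p+1}+|g_1^*|\,\frac{A-\mu}{L}. \tag{11}$$
So $z_1\ge z_0$ if and only if $\mu\ge V/p$.

**Case 1: $\mu\ge V/p$.** Here $\gamma\le A-\mu\le L/p$, so $\rho=\gamma-\beta=L-p\gamma\ge0$. Take (7) with $\alpha=p$ and $\delta=L$. Then $t_N\le L$ and $t_{N+1}=L+1$, so $f$ is an MDFF. Formula (2) gives $f(x/L)\ge\varphi(x)$ at every item size. Hence $z_{LP}\ge z(f)\ge z_1$.

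By (9), the part $g_1$ can be cut with $|g_1|/(p+1)$ rolls. Put $V'=\max\{V,0\}$. By (9) and a random permutation, there are random variables $Y_1,\dots,Y_p$ with sum $V'$, each distributed as the normalized $w_{V'/p}$.

Since $\mu\ge V'/p$, the normalized segment $g_1^*$ is stochastically at least as large. We can therefore choose variables $Y_i'\ge Y_i$ with that distribution. The sizes $A-Y_i'$ have sum at most $pA-V'\le L$, so they form a pattern. Thus the part $g_1^*$ can be cut with $|g_1^*|/p$ rolls, and (11) gives $z_{LP}\le z_1$.

**Case 2: $\mu<V/p$.** Now $V>0$, so $p>L/A>2$, that is, $p\ge3$. Also $U\ge0$, since otherwise $\mu=D/2\ge V/p$.

Call $g$ *admissible* if it is nonincreasing, $g$ vanishes above $U$, and $g^*$ vanishes above $V$. Then $g^*$ is nonincreasing too. On the convex set of admissible functions, consider the affine maps
$$P(g)=\sum_y g(y)\Big(y-\frac U{p+1}\Big),\qquad R(g)=\sum_y g^*(y)\Big(y-\frac Vp\Big).$$
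By Lemma 2, an admissible $g$ with $P(g)=R(g)=0$ gives a solution without waste, and hence $z_{LP}=z_0$. We obtain such a $g$ as a convex combination of three functions.

The first is $g_1$, with $P(g_1)=0$ and $R(g_1)<0$. Define the second by $g_2^*=w_{V/p}$, which is supported in $\{0,\dots,D\}$ by (10). Since $\mu<V/p$, we have $g_1^*\le g_2^*$, or equivalently $g_2\le g_1$. As $g_1$ vanishes above $U$ and $g_2^*$ vanishes above $V$, both functions are admissible.

We have $R(g_2)=0$. Also $P(g_2)\le0$, because $g_2$ is zero or a segment below $g_1$. If $P(g_2)=0$ we are done, so assume $P(g_2)<0$.

It now suffices to find an admissible $g_3$ with $P(g_3)\ge0$ and $R(g_3)\ge0$. Indeed, the convex combination of $g_1,g_2,g_3$ with coefficients proportional to
$$R(g_3)/|R(g_1)|,\qquad P(g_3)/|P(g_2)|,\qquad 1$$
then has $P=R=0$.

By (10), we can take $g_3=0$ if $V\ge D$, and $g_3=1$ if $U\ge D$. Otherwise, put
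$$g_3=\tfrac12\big(\mathbf 1_{y\le U}+\mathbf 1_{y<D-V}\big),\qquad\text{so that}\qquad g_3^*=\tfrac12\big(\mathbf 1_{y\le V}+\mathbf 1_{y<D-U}\big).$$
Admissibility of $g_1$ gives $g_1(D-V-1)=1$, and hence $D-V-1\le U$. So $g_3$ is admissible. For integers $W,k\ge0$ and real $c\le W/3$,
$$\sum_{y=0}^{W}(y-c)+\sum_{y=0}^{k-1}(y-c)\ \ge\ \frac{(W-k)(W-k+1)+2k(k-1)}6\ \ge\ 0,$$
where the middle expression is the value of the left side at $c=W/3$. Since $p\ge3$, we may apply this with $(W,k,c)=(U,\,D-V,\,U/(p+1))$ and with $(V,\,D-U,\,V/p)$. We obtain $P(g_3)\ge0$ and $R(g_3)\ge0$.

Thus $z_{LP}=z_0$. The parameters $(L,1,1,L)$ give an MDFF with $f(x/L)=x/L$ at the item sizes, so it attains this value.

**Extremality.** In Case 1 with $\beta\ge2$ and $\rho\ge1$, we have $\delta=\alpha\gamma+\rho$, and Assertion 2(a) applies. In every other case the chosen function has $t_j=jt_1$, with $t_1<L/2$ and $t_N\le L<t_{N+1}$. This sequence has type $(1,t_1)$, so Lemma 1(iii) applies. ∎

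**Remark:** Intervals with $L/2\le A\le L$ are handled by pairing $x$ with $L-x$.

- If $a+A\ge L$, every size below $L/2$ has a partner. Then $z_{LP}$ is the number of sizes above $L/2$, plus $1/2$ if $L/2$ is a size. The MDFF that vanishes on $[0,1/2)$ attains this value.
- If $a+A<L$, the sizes $L-A,\dots,A$ fill $(2A-L+1)/2$ rolls. By symmetry they contribute the same amount to $z(f)$ for every MDFF. It remains to add the value given by Assertion 4 for the sizes $a,\dots,L-A-1$.

For example, $L=100$ and the sizes $18,\dots,25$ give $z_0=1.72$ and $z_{LP}=z_1=1.75$, with the optimal parameters $(4,15,23,100)$.

Assertion 4 also answers a question about random bin packing. By [Courcoubetis and Weber, 1990], the optimal expected waste of a discrete distribution grows linearly in the number of items exactly when its probability vector lies outside the cone of patterns without waste. For the uniform distribution on $\{a,\dots,A\}$ with $A<L/2$, this happens if and only if $z_1>z_0$.

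## 4. CONCLUSIONS

Every threshold sequence gives an extremal MDFF when $\delta\ge4\gamma$ and $N=F(\delta)$. For the functions (2), Assertion 2 also settles the range below four periods. Removing the restriction (3) makes the same formula exact on all integer intervals with equal demands, and optimal parameters then take a constant number of arithmetic operations to compute. For arbitrary demands, our construction still needs an optimal dual solution, and we do not claim a fast rule for choosing the thresholds.
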